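# The Approximation Threshold of Virtual Server Provisioning and Selection with M/M/c Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how well the Virtual Server Provisioning and Selection (VSPS) problem of Xu *et al.* can be approximated when each Data Center (DC) is an M/M/c queue with the exact Erlang waiting time and the communication delays are arbitrary. Suppose that all demands are equal and that, in some optimal solution, every DC serves only clients among its $K$ closest. First, we give a polynomial-time algorithm with ratio $(\frac18+o(1))\ln^2K/\ln\ln K$ as $K\to\infty$. Then we prove that the constant $\frac18$ is optimal unless NP $\subseteq$ BPP. Both results extend to unequal demands, again with matching leading constants. In terms of the number $N$ of clients, the best ratio for equal demands is $\Theta(\ln^2N/\ln\ln N)$ unless NP $\subseteq$ TIME$(n^{O(\log\log n)})$. Under that assumption, no polynomial-time model-independent algorithm for VSPS has ratio $O(\ln N)$.**

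***Index Terms*—Distributed Data Centers, Server Provisioning, M/M/c Queue, Hardness of Approximation.**

## I. Introduction

In this paper, we consider the VSPS problem introduced by Xu *et al.* [1]. A provider decides how many Virtual Servers (VSs) to run in each DC and how to divide each client's requests among the DCs. The goal is minimum cost, subject to a threshold on communication delay plus queueing delay.

Two bounds are proved in [1]. The first is an approximation ratio of $2(1+(K-1)\Delta)\ln N$, valid when capacity is linear in the number of VSs. Here $\Delta$ is the largest ratio between two demands, and $K$ bounds how far down its list of closest clients a DC must reach in an optimal solution. The second is a lower bound of $(1-o(1))\ln N$, inherited from set cover. From these, $\ln N$ is presented as the best achievable ratio.

The M/M/c queue is treated in [1] as a linear model, with delay $1/(m\mu-\lambda)$. That expression is the mean wait *of a request that has to wait*. The mean over all requests also contains the Erlang probability of waiting. We show that restoring this factor changes the complexity of the problem. Define

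$$\Phi=\max_{1\le x\le K}\ \ln x\cdot\ln\frac{K\Delta}{x}=\begin{cases}\frac14\ln^2(K\Delta),&\Delta\le K,\\[2pt] \ln K\cdot\ln\Delta,&\Delta\ge K.\end{cases}$$

Our contributions, all for the exact M/M/c model, are as follows:

- We give a deterministic polynomial-time algorithm with ratio $(1+o(1))\Phi/\ln\Phi$ as $K\to\infty$, uniformly in $\Delta$ (Theorem 1).
- For every $\varepsilon>0$, all sufficiently large $K$ and every rational $\Delta\ge1$, we rule out the ratio $(1-\varepsilon)\Phi/\ln\Phi$ unless NP $\subseteq$ BPP (Theorem 2). For $\Delta=1$, the threshold is thus $(\frac18+o(1))\ln^2K/\ln\ln K$.
- We prove a lower bound of $\Omega(\Phi/\ln\Phi)$ assuming only P $\ne$ NP. For equal demands, we also prove a lower bound of $\Omega(\ln^2N/\ln\ln N)$ under the complexity assumption used in [1] (Theorem 3). Theorem 1 matches both up to constant factors.

The hard instances have identical DCs and communication delays in $[1,2]$, which satisfy the triangle inequality. They contain remote clients whose delay is extremely close to the threshold.

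The form of $\Phi$ has a simple explanation. If each DC can reach $x$ remote clients, the hardness of set cover forces about $\ln x$ times too many DCs to accept one. Such a DC must then keep the wait very short for *all* of its traffic. Nearby clients can multiply its load by about $K\Delta/x$, which multiplies its number of VSs by roughly $\ln(K\Delta/x)/\ln\Phi$. We show that both losses can be forced at once. To our knowledge, these are the first matching bounds for VSPS with exact M/M/c delays.

## II. Related Work

In [2], Rao *et al.* studied provisioning across electricity markets with multi-server queues and gave a heuristic. In [3], [4], Baron *et al.* studied location problems with congestion and service-level constraints. In [5], Akl *et al.* considered covering problems in which a station's capacity decreases with its radius.

In [6], Hochbaum gave a greedy logarithmic approximation for non-metric facility location. Lin and Vitter [7] and Young [8] showed that the logarithmic loss can be confined to opening costs. Svitkina and Tardos [9] obtained a logarithmic ratio for submodular facility costs.

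Logarithmic hardness of set cover is due to Lund and Yannakakis [10]. The sharp constant is due to Feige [11], and Dinur and Steurer [12] obtained it under P $\ne$ NP. Trevisan [13] treated sets of bounded size, and Saket and Sviridenko [14] also bounded the frequency of elements. In [15], Minzer and Zheng constructed projection games with nearly optimal soundness for their alphabet size.

This work relates to these results as follows: 1) Our algorithm uses the greedy rule of [6], and its analysis uses filtering in the spirit of [7]. The new ingredient is an affine bound on the number of VSs that is accurate enough to give the leading constant. 2) The set cover reductions above lose one logarithm. Our second factor comes from the queue, through Lemma 2. 3) Lemma 3 adapts Feige's reduction to the games of [15], using sampling to bound set sizes as in [13]. Lemma 4 is the reduction of [10] with explicit parameters.

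## III. Problem Formulation

There are $N$ clients and $M$ DCs. Client $i$ has demand $d_i>0$, and its communication delay to DC $j$ is $t_{ij}$. A VS in DC $j$ has cost $c_j>0$ and service rate $\mu_j$. The response time threshold is $T$. All inputs are rational numbers written in binary.

In an M/M/c queue with $m$ servers and offered load $0<a<m$, the mean wait in units of the mean service time is [16]

$$W(m,a)=\frac{1}{m-a}\cdot\frac{\frac{a^m}{m!}\frac{m}{m-a}}{\sum_{r<m}\frac{a^r}{r!}+\frac{a^m}{m!}\frac{m}{m-a}}. \tag{1}$$

We call $s_{ij}=\mu_j(T-t_{ij})$ the *budget* of client $i$ at DC $j$. The DC is *usable* by the client if $s_{ij}>0$.

*Definition 1 (VSPS with M/M/c queues):* Find integers $m_j\ge0$ and rates $\lambda_{ij}\ge0$, with $\sum_j\lambda_{ij}=d_i$ for every $i$, that minimize $\sum_jc_jm_j$. Whenever $\lambda_{ij}>0$, the load $a_j=\sum_{i'}\lambda_{i'j}/\mu_j$ must satisfy $a_j<m_j$ and $W(m_j,a_j)\le s_{ij}$.

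If service time also counts towards $T$, every budget decreases by 1. All our results still hold, with $T$ raised by 1 in the hard instances.

We assume that every client has a usable DC. Let $S_{kj}$ be the set of the $k$ closest clients of DC $j$, with ties broken in a fixed way, and let $\sigma_{kj}$ be the smallest budget in it. Let $\mathcal I(K,\Delta)$ be the class of instances with $\max_id_i\le\Delta\min_id_i$ that have an optimal solution in which every DC serves only clients among its $K$ closest. Taking $K=N$ imposes no restriction.

The maximum defining $\Phi$ is attained at $x^*=\min\{K,\sqrt{K\Delta}\}$, and

$$\ln x^*\ge\tfrac12\ln K,\qquad \ln\frac{K\Delta}{x^*}\ge\tfrac12\ln(K\Delta),\qquad \Phi\ge\tfrac14\ln K\cdot\ln(K\Delta). \tag{2}$$

We use the queue only through the following estimate.

*Lemma 1:* If $0<a<m$, then $W(m,a)\ge(a/(3m))^m$. If $0<3a\le m$, then $W(m,a)\le(3a/m)^m$.

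*Proof:* Let $A=a^m/m!$. The second factor in (1) is at least $A/\sum_{r\le m}(a^r/r!)\ge Ae^{-m}$, and the first is at least $1/m$. Since $m\cdot m!\le m^m$, we get $W\ge(a/(em))^m$.

The denominator of the second factor is at least 1. So for $3a\le m$ we have $W\le Am/(m-a)^2\le\frac94A$. Since $m!\ge e(m/e)^m$, this is at most $(ea/m)^m$. ■

## IV. Approximation Algorithm

The main idea is to bound the number of VSs by a fixed part, which depends on the furthest client served, plus $3\theta$ times the load. Here $\theta\ge4$ is a parameter. For a set $X$ of clients, write $a_j(X)=\sum_{i\in X}d_i/\mu_j$.

---

**Algorithm 1** VSPS-Erlang$(\theta)$

**Step 1** For each $(k,j)$ with $\sigma_{kj}>0$, let $f_{kj}$ be the least integer $f\ge1$ such that
$$\max\Big\{\theta,\ \frac{f}{3a_j(S_{kj})}\Big\}^{f}\ \ge\ \frac1{\sigma_{kj}}.$$

**Step 2** While some client is unassigned, choose such a pair $(k,j)$ and a nonempty set $X\subseteq S_{kj}$ of unassigned clients to minimize
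$$\frac{c_j\,\big(f_{kj}+3\theta\,a_j(X)\big)}{|X|}.$$
Send all demand of $X$ to DC $j$. Set the *price* $p_i$ of each $i\in X$ to this minimum.

**Step 3** For each DC $j$ with load $a_j>0$, take the largest $k$ chosen with $j$ in Step 2, and set $m_j:=\max\{f_{kj},\lceil3\theta a_j\rceil\}$. Set $m_j:=0$ for the other DCs.

**Step 4** Return $\langle\lambda_{ij},m_j\rangle$.

---

The algorithm runs in polynomial time. In Step 1, $f_{kj}\le\max\{1,\lceil\log_4(1/\sigma_{kj})\rceil\}$. Step 2 has at most $N$ iterations, and for given $k$, $j$ and $|X|$ the best $X$ consists of the smallest demands.

*Theorem 1:* For every $\varepsilon>0$ there is a $K_0$ with the following property. For all $K\ge K_0$ and $\Delta\ge1$, there is a power of two $\theta\in[4,\ln^2(K\Delta)]$ for which VSPS-Erlang$(\theta)$ has ratio at most $(1+\varepsilon)\Phi/\ln\Phi$ on $\mathcal I(K,\Delta)$.

*Proof:* We first check feasibility. In Step 3 we have $a_j\le a_j(S_{kj})$, so
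$$\frac{m_j}{3a_j}\ge\max\Big\{\theta,\frac{f_{kj}}{3a_j(S_{kj})}\Big\}>1.$$
Since $m_j\ge f_{kj}$, Lemma 1 gives $W(m_j,a_j)\le\sigma_{kj}$, which meets the budget of every client of DC $j$. Also $m_j\le f_{kj}+3\theta a_j$, so the total cost is at most $\sum_ip_i$.

Fix an optimal solution $\langle\lambda^*_{ij},m^*_j\rangle$ as in the definition of $\mathcal I(K,\Delta)$, and put $y_{ij}=\lambda^*_{ij}/d_i$. Then $\sum_ip_i=\sum_j\sum_iy_{ij}p_i$. Fix a DC $j$ with positive load $b$ in this solution. Let $m=m_j^*$, let $k\le K$ be the rank of its furthest client, and put
$$\nu=\sum_iy_{ij}\le K,\qquad R=K\Delta/\nu\ge1.$$

Our first task is to bound $f_{kj}$. We have $a_j(S_{kj})\le Rb$, and Lemma 1 gives $1/\sigma_{kj}\le(3m/b)^m$. For $f=m+\lceil m\ln(9R)/\ln\theta\rceil$,
$$\max\Big\{\theta,\frac{f}{3a_j(S_{kj})}\Big\}^{f}\ge\Big(\frac{m}{3Rb}\Big)^m\theta^{f-m}\ge\Big(\frac{3m}{b}\Big)^m.$$
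Since $\ln9<2\ln\theta$, it follows that
$$f_{kj}\le m\Big(4+\frac{\ln R}{\ln\theta}\Big). \tag{3}$$

Next, we bound the prices. Fix an integer $g\ge2$ and any $X\subseteq S_{kj}$. List $X$ as $i_1,i_2,\ldots$ in reverse order of assignment. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the values $d_i/\mu_j$ for $i\in X$, sorted.

At the start of the iteration that assigns $i_t$, the clients $i_1,\ldots,i_t$ are all unassigned. Discard the $\lceil t/g\rceil-1$ of them with the largest demands. At least $t(1-1/g)$ remain, each with load at most $\alpha_{\lceil t/g\rceil}$. They form a candidate in Step 2, so
$$p_{i_t}\le c_j\Big(\frac{g}{g-1}\cdot\frac{f_{kj}}t+3\theta\,\alpha_{\lceil t/g\rceil}\Big).$$
Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\ln x$ for $x\ge1$. This function is concave and bounds the harmonic numbers from above. Summing over $t$ gives
$$\sum_{i\in X}p_i\le c_j\Big(\frac g{g-1}f_{kj}\,\psi(|X|)+3g\theta\,a_j(X)\Big).$$
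Now put each client $i$ into $X$ independently with probability $y_{ij}$. By Jensen's inequality, (3) and $b<m$,
$$\sum_iy_{ij}p_i\le c_jm\Big(\frac g{g-1}\,\psi(\nu)\Big(4+\frac{\ln R}{\ln\theta}\Big)+3g\theta\Big).$$

If $\nu\ge1$, then $\psi(\nu)\ln R\le\Phi+\ln(K\Delta)$ by the definition of $\Phi$. If $\nu<1$, then $\psi(\nu)\ln R\le\ln(K\Delta)+1$. Summing over $j$, the approximation ratio is at most
$$\frac g{g-1}\Big(4+4\ln K+\frac{\Phi+\ln(K\Delta)+1}{\ln\theta}\Big)+3g\theta.$$
Take $g=\lceil\ln\Phi\rceil$, and let $\theta$ be the largest power of two not exceeding $\Phi/\ln^3\Phi$. By (2), $\ln K\le2\sqrt\Phi$ and $\ln(K\Delta)\le4\Phi/\ln K$. The ratio is therefore $(1+o(1))\Phi/\ln\Phi$ as $K\to\infty$, uniformly in $\Delta$. ■

Note that $K$ need not be known. We can try every power of two in $[4,\ln^2(N\Delta)]$ and keep the cheapest solution. For equal demands, taking $K=N$ gives the ratio $(\frac18+o(1))\ln^2N/\ln\ln N$.

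## V. Hardness of Approximation

In this section, we first turn a gap for set cover into a larger gap for VSPS. We then construct set cover instances for which the resulting gap matches Theorem 1.

### A. From Set Systems to Data Centers

A *$(G,Q,B)$-system* consists of $GQ$ indexed sets, arranged in $G$ groups of $Q\ge2$ sets. Each set has at most $B$ elements, and every element lies in some set. A *transversal* picks one set from each group.

Take such a system, integers $1/\varepsilon\ge2$ and $h\ge1$, and a rational $\Delta\ge1$, such that $R:=h\Delta/B\ge3$. Put $m_0=3Q^2/\varepsilon$. We build the following VSPS instance:

1) Each set becomes a DC with $c_j=\mu_j=1$.
2) Each element becomes a *remote* client with demand $1/(h\Delta)$. Its budget is $R^{-m_0}$ at the DCs whose sets contain it.
3) Each pair of DCs in the same group receives $h$ *local* clients, each with demand $1/h$. Their budget is 1 at these two DCs.

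All other budgets are 0. These budgets are realized by $T=2$ and $t_{ij}=2-s_{ij}\in[1,2]$. Each DC is usable by at most $B+Qh$ clients, so the instance lies in $\mathcal I(B+Qh,\Delta)$.

*Lemma 2:* Let $q\ge2/\varepsilon$ be an integer, and put $\Gamma=36Q^2\ln R/(\varepsilon^2q)$.

(a) If some transversal misses at most $\varepsilon G/\ln R$ elements, then $\mathrm{OPT}\le(1+3\varepsilon)Gm_0$.

(b) If no $qG$ sets cover all elements, then $\mathrm{OPT}\ge(1-\varepsilon)Gm_0\cdot q\ln R/\ln\Gamma$.

*Proof:* (a) Give each DC of the transversal $m_0$ VSs, and send each covered remote client to one of these DCs that is usable by it. The load of such a DC is at most $B/(h\Delta)=1/R$, so $W\le R^{-m_0}$ by Lemma 1.

Every pair in a group contains a DC outside the transversal. Send the pair's local clients there. Such a DC has load at most $Q-1$, so $3Q$ VSs give $W\le1$. The cost so far is at most $G(m_0+3Q^2)=(1+\varepsilon)Gm_0$.

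Send each remaining remote client to any usable DC, and raise that DC to $m=\lceil m_0\ln R\rceil$ VSs. Its load is at most $Q$, and $m\ge12Q$. Hence $W\le4^{-m}\le R^{-m_0}$. These changes cost at most $(\varepsilon G/\ln R)\cdot2m_0\ln R=2\varepsilon Gm_0$.

(b) Consider any feasible solution. Call a DC *tight* if it receives traffic from a remote client. The tight DCs form a cover, so there are more than $qG$ of them. In particular $Q>q$, and so $\ln\Gamma\ge1$.

Suppose that $t\ge1$ DCs in one group each have load below $\varepsilon q/4$. The pairs among them bring a total load of $t(t-1)/2$, which no other DC can take. Hence $(t-1)/2\le\varepsilon q/4$, and so $t\le\varepsilon q$. It follows that at least $(1-\varepsilon)qG$ tight DCs have load at least $\varepsilon q/4$.

If such a DC has $m$ VSs, Lemma 1 gives $(\varepsilon q/(12m))^m\le R^{-m_0}$, that is,
$$m\ln\frac{12m}{\varepsilon q}\ge m_0\ln R.$$
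Either $m>m_0\ln R$, or the logarithm on the left is at most $\ln\Gamma$. In both cases $m\ge m_0\ln R/\ln\Gamma$. ■

Note that the group size $Q$ enters the gap through $\ln\Gamma$. To reach the constant in Theorem 1, we need both $B=e^{(1+o(1))q}$ and $Q=q^{1+o(1)}$.

### B. Set Systems with Small Groups

A *projection game* consists of a bipartite multigraph, a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by one labeling. We use the following result, with the order of quantifiers given in the abstract of the arXiv version of [15].

*Fact 1 (Minzer and Zheng [15]):* For every $\eta>0$, every sufficiently large power of two $Q$, and every $\delta'>0$, it is NP-hard to distinguish projection games with $|\Sigma|,|\Sigma'|\le Q$ of value at least $1-\delta'$ from those of value at most $Q^{-(1-\eta)}$.

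By duplicating labels, we may assume that $|\Sigma|=Q$.

*Lemma 3:* For every $\varepsilon\in(0,1)$ and every sufficiently large integer $q$, there is a $Q\le q^{1+\varepsilon}$ with the following property. For every $\delta>0$, there is a randomized polynomial-time reduction from SAT to $(G,Q,B)$-systems with $B\le e^{(1+\varepsilon)q}$ such that, with probability at least $2/3$:

1) if the formula is satisfiable, some transversal misses at most $\delta G$ elements;
2) if it is unsatisfiable, no $qG$ sets cover all elements.

*Proof:* Fix $\eta\le\varepsilon/10$ with $1/\eta$ an integer, and put $r=2/\eta$ and $k=r/\eta$. Let $Q$ be the least power of two with $Q^{1-3\eta}\ge q$. Then $Q\le q^{1+\varepsilon}$ for large $q$. Put
$$p=\tfrac14e^{-(1+3\eta)q},\qquad z=\lceil16Q/p\rceil,\qquad B=6(k+1)z.$$
For large $q$ we have $B\le e^{(1+\varepsilon)q}$. Take a game from Fact 1 with $\delta'=\delta/(10kz)$.

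*Construction.* For each left vertex $u$, create $\deg(u)$ groups, called the copies of $u$. Each group $w$ has one set $(w,\sigma)$ for each $\sigma\in\Sigma$.

A *probe* at a right vertex $v$ is a pair $(e,w)$, where $e$ is a uniform edge at $v$ and $w$ is a uniform copy of its left end. If $v$ is chosen with probability proportional to its degree, then $e$ is a uniform edge and $w$ is a uniform group.

A random element is generated as follows. Choose $v$ in this way, then $k$ independent probes $(e_1,w_1),\ldots,(e_k,w_k)$ at $v$, and a uniform map $\chi:\Sigma'\to\{1,\ldots,k\}$. For each $t$, put the element into every set $(w_t,\sigma)$ with $\chi(\pi_{e_t}(\sigma))=t$. Also put it into one extra set, chosen uniformly and independently. The element *touches* the groups $w_1,\ldots,w_k$ and the group of the extra set.

Generate $zG$ independent elements. Then delete every element that touches a group touched by more than $B$ elements. The result is a $(G,Q,B)$-system.

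Few elements are deleted. Given one element and a group that it touches, the number of other elements touching that group is binomial with mean at most $B/6$. By the Chernoff bound, it reaches $B$ with probability at most $2^{-B}$. The expected number of deletions is thus at most $(k+1)zG\,2^{-B}\le G/10$. With probability at least $0.9$, fewer than $G$ elements are deleted.

*Satisfiable case.* Take a labeling that satisfies a $1-\delta'$ fraction of the edges. In each copy of $u$, pick the set given by the label of $u$. Suppose that all $k$ edges probed by an element are satisfied, and let $\beta$ be the label of $v$. Then the element lies in the set picked from $w_t$, where $t=\chi(\beta)$. The expected number of missed elements is therefore at most $k\delta'zG=\delta G/10$. Markov's inequality gives 1).

*Unsatisfiable case.* Fix a family $\mathcal F$ of at most $qG$ sets. We claim that a random element avoids $\mathcal F$ with probability at least $p$.

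Let $L_w=\{\sigma:(w,\sigma)\in\mathcal F\}$, so that the average of $|L_w|$ is at most $q$. Put $\Lambda=Q^{1-2\eta}$. Let $L'_w=L_w$ if $|L_w|\le\Lambda$, and $L'_w=\emptyset$ otherwise. For a right vertex $v$, define
$$\omega_v=\max_{\beta\in\Sigma'}\ \Pr_{(e,w)\text{ probe at }v}\big[\beta\in\pi_e(L'_w)\big].$$
Label $v$ by a maximizing $\beta$. Label each left vertex by a random member of $L'_w$ for a random copy $w$, or arbitrarily if that list is empty. The expected fraction of satisfied edges is at least $\mathbb E[\omega_v]/\Lambda$. The game has value at most $Q^{-(1-\eta)}$, so $\mathbb E[\omega_v]\le Q^{-\eta}$.

Let $r_\beta$ be the number of indices $t$ with $\beta\in\pi_{e_t}(L_{w_t})$, and let $\mathcal E$ be the event that $r_\beta\le r$ for all $\beta$. If $\mathcal E$ fails, one of the following occurs.

- Some $|L_{w_t}|$ exceeds $\Lambda$. This has probability at most $kq/\Lambda\le kQ^{-\eta}$.
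- $\omega_v>Q^{-\eta/2}$. This has probability at most $Q^{-\eta/2}$.
- Neither of these occurs, but some $\beta$ lies in $r+1$ of the sets $\pi_{e_t}(L'_{w_t})$. The probes are independent given $v$, so this has probability at most $Q\cdot2^k\,Q^{-\eta(r+1)/2}=2^kQ^{-\eta/2}$.

Hence $\Pr[\mathcal E]\ge1-\eta$ for large $q$.

Now fix probes for which $\mathcal E$ holds, and ignore the extra set. The element avoids $\mathcal F$ exactly when, for every $\beta$, the value $\chi(\beta)$ avoids the $r_\beta$ indices counted above. Using $1-x\ge e^{-x/(1-x)}$ and $r_\beta\le\eta k$, this has probability
$$\prod_\beta\Big(1-\frac{r_\beta}k\Big)\ge\exp\Big(-\frac{\sum_t|L_{w_t}|}{k(1-\eta)}\Big).$$
Moreover, $\mathbb E[\sum_t|L_{w_t}|\mid\mathcal E]\le kq/(1-\eta)$. The extra set lies outside $\mathcal F$ with probability at least $1-q/Q\ge\frac12$. By Jensen's inequality, the element avoids $\mathcal F$ with probability at least
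$$\tfrac12(1-\eta)\,e^{-q/(1-\eta)^2}\ge p,$$
which proves the claim.

Before deletion, $\mathcal F$ therefore misses at least $16QG$ elements in expectation. By the Chernoff bound, it misses fewer than $8QG$ with probability at most $e^{-2QG}$. There are at most $2^{QG}$ families, so with probability at least $0.9$ every such $\mathcal F$ misses at least $8QG$ elements. Deleting fewer than $G$ elements cannot turn any of them into a cover, which gives 2). ■

### C. The Threshold

*Theorem 2:* Assume NP $\not\subseteq$ BPP. For every $\varepsilon>0$ there is a $K_0$ such that, for every integer $K\ge K_0$ and every rational $\Delta\ge1$, no polynomial-time algorithm has ratio $(1-\varepsilon)\Phi/\ln\Phi$ on $\mathcal I(K,\Delta)$.

*Proof:* It suffices to obtain a gap of $(1-O(\varepsilon))\Phi/\ln\Phi$ for each small $\varepsilon$ with $1/\varepsilon$ an integer. Put
$$B=\lfloor x^*/2\rfloor,\qquad q=\Big\lfloor\frac{\ln B}{1+\varepsilon}\Big\rfloor.$$
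By (2), $q\to\infty$ as $K\to\infty$, uniformly in $\Delta$. Take $Q$ from Lemma 3, and put $h=\lfloor K/(2Q)\rfloor$ and $R=h\Delta/B$. For large $K$ we have $Q\le\ln^2K$ and
$$\frac{K\Delta}{2Qx^*}\le R\le\frac{K\Delta}{B}.$$
By (2), $\ln R\ge(1-o(1))\ln(K\Delta/x^*)$. Hence, for large $K$, we have $R\ge3$ and
$$(1-\varepsilon)\Phi\le q\ln R\le\ln B\cdot\ln(K\Delta/B)\le\Phi.$$

Apply Lemma 3 with $\delta\le\varepsilon/\ln R$. Its sets have at most $e^{(1+\varepsilon)q}\le B$ elements. Then apply the construction of Section V-A. Since $B+Qh\le K$, the instance lies in $\mathcal I(K,\Delta)$. For large $K$,
$$\Gamma\le36\,\varepsilon^{-2}q^{1+2\varepsilon}\ln R\le(q\ln R)^{1+3\varepsilon}\le\Phi^{1+3\varepsilon}.$$
The two bounds of Lemma 2 thus differ by a factor of at least
$$\frac{1-\varepsilon}{1+3\varepsilon}\cdot\frac{q\ln R}{\ln\Gamma}\ge\Big(\frac{1-\varepsilon}{1+3\varepsilon}\Big)^2\frac{\Phi}{\ln\Phi}.$$
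As $K$, $\Delta$ and $\varepsilon$ are constants, the reduction takes polynomial time. An algorithm with a smaller ratio would place SAT in BPP. ■

### D. Deterministic Reductions

If we give up the leading constant, the reduction can be made deterministic, and $q$ can grow with the input. We use two standard results.

*Fact 2 (PCP theorem and parallel repetition [11], [17]):* There is a constant $\gamma>0$ such that, for every integer $\rho\ge1$, a formula $\varphi$ can be mapped in time $|\varphi|^{O(\rho)}$ to a projection game with left degree $3^\rho$, right degree $5^\rho$, $|\Sigma|=7^\rho$ and $|\Sigma'|=2^\rho$. Its value is 1 if $\varphi$ is satisfiable, and at most $2^{-\gamma\rho}$ otherwise.

*Fact 3 (universal sets [18]):* For every $\ell$ and every finite $\Sigma'$ with $|\Sigma'|\ge2$, there is a family of $2^{O(\ell)}\log|\Sigma'|$ maps $\Sigma'\to\{1,2\}$ that realizes every pattern on every set of at most $\ell$ points. It can be constructed in time polynomial in $2^\ell$ and $|\Sigma'|$.

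*Lemma 4:* There is a constant $C$ such that, for every integer $q\ge2$, a formula $\varphi$ can be mapped deterministically, in time $|\varphi|^{O(\log q)}2^{O(q)}$, to a $(G,Q,2^{Cq})$-system with $Q\le q^C$ depending only on $q$. If $\varphi$ is satisfiable, some transversal covers all elements. Otherwise, no $qG$ sets do.

*Proof:* Use Fact 2 with $\rho=O(\log q)$ large enough that $2^{-\gamma\rho}<1/(32q^2)$ and $Q=7^\rho>q$. Use Fact 3 with $\ell=8q$.

Each left vertex $u$ is a group, with sets $(u,\sigma)$ for $\sigma\in\Sigma$. There is an element $(e_1,e_2,\chi)$ for each ordered pair of edges $e_1=(u_1,v)$, $e_2=(u_2,v)$ and each map $\chi$ in the family. For $t=1,2$, it lies in $(u_t,\sigma)$ whenever $\chi(\pi_{e_t}(\sigma))=t$. Each set has at most $2\cdot15^\rho\cdot2^{O(q)}\rho=2^{O(q)}$ elements.

A labeling that satisfies all edges gives a covering transversal. So if some element lies in no set, $\varphi$ is unsatisfiable, and we output instead one group of $Q$ disjoint singletons.

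Conversely, suppose that at most $qG$ sets cover all elements, and let $L_u$ be the list of labels chosen at $u$. For at least half of the pairs $(e_1,e_2)$, both lists have size at most $4q$. For such a pair, $\pi_{e_1}(L_{u_1})$ and $\pi_{e_2}(L_{u_2})$ intersect. Otherwise some $\chi$ equals 2 on the first and 1 on the second, and $(e_1,e_2,\chi)$ is uncovered.

Label each $u$ randomly from $L_u$. Independently, label each $v$ by $\pi_e(\sigma)$ for a random edge $e=(u,v)$ and a random $\sigma\in L_u$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\frac12(4q)^{-2}>2^{-\gamma\rho}$, so $\varphi$ is satisfiable. ■

*Theorem 3:* There are constants $c>0$ and $K_0$ for which the following hold.

(a) Unless P $=$ NP, for every integer $K\ge K_0$ and rational $\Delta\ge1$, no polynomial-time algorithm has ratio $c\,\Phi/\ln\Phi$ on $\mathcal I(K,\Delta)$.

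(b) Unless NP $\subseteq$ TIME$(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio $c\ln^2N/\ln\ln N$ on all sufficiently large instances with equal demands.

*Proof:* In both parts we combine Lemma 4 with Lemma 2 for $\varepsilon=\frac12$. This gives a gap of $q\ln R/(5\ln\Gamma)$.

(a) Take $B=\lfloor x^*/2\rfloor$, $q=\lfloor(\log_2B)/C\rfloor$ and $h=\lfloor K/(2Q)\rfloor$. Then $Q\le(\log_2K)^C$. As in the proof of Theorem 2, the instance lies in $\mathcal I(K,\Delta)$ and $\ln R\ge(1-o(1))\ln(K\Delta/x^*)$. By (2), $q\ln R=\Omega(\Phi)$ and $\ln\Gamma=O(\ln\Phi)$. Since $q$ is a constant, the reduction takes polynomial time.

(b) Take $\Delta=1$, $q=\lceil\log|\varphi|\cdot\log\log|\varphi|\rceil$, $B=2^{Cq}$ and $h=2^qB$, with $C$ an integer. Then $R=2^q$ and $\ln\Gamma=O(\log q)$. Every number in the instance has $q^{O(1)}$ bits, and the reduction takes time $2^{O(q)}=|\varphi|^{O(\log\log|\varphi|)}$. Since $2^q\le N\le2^{O(q)}$, the gap is $\Omega(q^2/\log q)=\Omega(\ln^2N/\ln\ln N)$. ■

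A model-independent algorithm in the sense of [1] must in particular handle the delay function (1). Theorem 3(b) therefore applies to every such algorithm that runs in polynomial time.

## VI. Conclusions

In this paper, we have shown that VSPS with exact M/M/c delays has approximation threshold $(1+o(1))\Phi/\ln\Phi$ as $K\to\infty$, assuming NP $\not\subseteq$ BPP. For equal demands, we have also shown that the best ratio in terms of $N$ is $\Theta(\ln^2N/\ln\ln N)$, assuming NP $\not\subseteq$ TIME$(n^{O(\log\log n)})$. We have not determined the leading constant in terms of $N$.

Our hard instances use non-Euclidean delays and positive budgets as small as $\exp(-\mathrm{polylog}(K\Delta))$. The lower bounds do not cover planar delays or inverse-polynomial budgets, where better ratios may be possible.
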